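\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W_1}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Loss}{Loss}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf How much of the tragedy of the commons survives partial altruism?\\[2mm]
\large A cube-root law for the best closed-loop equilibrium\\ in two classes of mean field models}
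\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixed mean field game, a partially altruistic agent internalizes only part of the damage she causes, so part of the tragedy of the commons remains. We study what a finite population can achieve when its members observe each other's states. Each of $N$ agents controls a scalar diffusion at a quadratic cost over a fixed horizon, and minimizes her own cost plus $\kappa$ times the total cost of the others. Strategies are path dependent and square integrable, and they may be unbounded. We prove that, for $\kappa$ bounded away from one and $N\kappa^2$ large, the best exact Nash equilibrium misses the social optimum by a per capita amount of exact order $(N\kappa^2)^{-1/3}$. This holds in two settings. The first has nonlinear costs with bounded Lipschitz derivatives, in which each agent's terminal state strictly harms the others; neither convexity nor Lasry--Lions monotonicity is assumed. The second has the linear quadratic dynamics and costs of Dayan{\i}kl{\i} and Lauri\`ere, under a nondegeneracy condition. The lower bound only requires a positive proportion of the agents to have altruism at most $\kappa$. In particular, a positive proportion of selfish agents leaves a loss of order one, whatever the other agents do.
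\end{abstract}

\section{Introduction}

Mean field games (MFG) describe Nash equilibria in large populations of selfish agents, and mean field control (MFC) describes what a planner would ask the same agents to do~\cite{CD}. The two outcomes usually differ~\cite{CR1}. When the agents share a resource, the difference between their social costs measures the \emph{tragedy of the commons}.

Dayan{\i}kl{\i} and Lauri\`ere~\cite{DL} asked how altruism can prevent this outcome and proposed two linear quadratic models. In the \emph{mixed individual} model everybody is partially altruistic. In the \emph{mixed population} model a proportion $p$ of the agents is selfish and the others form a team. They left open the effect of the level of altruism and of $p$, the treatment of nonlinear models, and the behavior of finite population equilibria as the population grows. In their mean field models altruism has only a direct effect: an agent takes into account a share of the damage she causes. In a finite population whose members watch each other, as in the communities studied by Ostrom~\cite{Ostrom}, it has a second effect. An agent who cares about the others also cares about how their future play responds to her actions.

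We determine the order of the loss that remains when this second effect is used as well as possible. Suppose that each of $N$ agents gives weight $\kappa\le\bar\kappa<1$ to the cost of every other agent. For $N\kappa^2$ large, we prove
\begin{equation}\label{eq:law}
c\,(N\kappa^2)^{-1/3}\ \le\ \inf_{\text{Nash equilibria}}\big(\text{per capita cost}-\text{optimal per capita cost}\big)\ \le\ C\,(N\kappa^2)^{-1/3}.
\end{equation}
The equilibria are exact, the horizon is fixed and arbitrary, and the agents have no taxes or side payments at their disposal. States are scalar and effort has a quadratic cost. The data are either nonlinear with a strictly harmful terminal externality, or linear quadratic and nondegenerate (Assumption~\ref{ass}). Thus any fixed degree of partial altruism can bring the loss down to order $N^{-1/3}$, and no further. In contrast, a mixed population keeps a loss of order one. Two restrictions should be kept in mind. The upper bound concerns the best equilibrium only. Also, our equilibria are path dependent, and near the terminal time they use controls that are square integrable but unbounded.

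The exponent has a simple explanation. In our equilibrium each agent has an account of size at most $R$, which records the future cost that she owes. Accounts are repaid through small changes in the use of the resource. These changes move costs between agents at first order, but they cost society only about $R^2$. The accounts must also stay in their range on every path. Altruism makes this possible at a cost of about $1/(R\sqrt{N\kappa^2})$. The two costs balance at the order in~\eqref{eq:law}, and the lower bound shows that no other equilibrium has a better order.

Interpolations between MFG and MFC were studied in~\cite{CDDL}. The models of~\cite{DL} were extended to nonlinear data in~\cite{DL2}, where mean field solutions are shown to give approximate equilibria, and the inference of the altruism level is studied in~\cite{CDS}. Weights on the costs of other players appear in~\cite{BDT}. For selfish agents with compact action sets, Lacker~\cite{Lacker} proved that limits of closed-loop equilibria on a finite horizon are weak MFG equilibria. The underlying fact, that a typical agent has an influence of order at most $N^{-1/2}$ on the others, goes back to~\cite{FLP,AS}. Selfish agents can cooperate when the cost is ergodic~\cite{CR2}, or when they are sufficiently patient relative to the size of the group~\cite{SW}. Rates of approach to efficiency in terms of the discount factor are studied in~\cite{HT}. We do not know of an earlier determination of the order of the loss in terms of $N$ and $\kappa$. From repeated games we borrow the use of promised continuation costs as state variables~\cite{APS,Sannikov}, and the idea of moving them along a curved surface~\cite{FLM,Sannikov}. Collective punishment alone is known to be ineffective under Brownian monitoring~\cite{SS}. Section~\ref{sec:finite} introduces the games. Section~\ref{sec:mf} studies the planner's problem and its mean field version. Section~\ref{sec:main} constructs the equilibria and proves the lower bound.

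\section{Finite population version}\label{sec:finite}

Fix $T>0$ and $\bar\kappa<1$. For $v\in\RR^N$ we write $\av v=\frac1N\sum_i v_i$ and $\|v\|=\av{v^2}^{1/2}$, while $|v|$ is the Euclidean norm. Products inside $\av\cdot$ are taken componentwise.

Let $X$ be the canonical process on $C([0,T];\RR^N)$ and $(\cF_t)$ its filtration. A \emph{strategy} is a real progressively measurable process, that is, a function of the past states of all agents. A profile $\alpha=(\alpha^1,\dots,\alpha^N)$ is \emph{admissible} if there is a law $\PP^\alpha$ under which the $X^i_0$ are i.i.d.\ with law $\mu_0$, $\EE\int_0^T|\alpha_t|^2dt<\infty$, and
\begin{equation}\label{eq:state}
dX^i_t=\big(b^i(X_t)+\alpha^i_t\big)dt+dW^i_t
\end{equation}
for an $N$-dimensional $(\cF_t)$-Brownian motion $W$. For the drifts below, this law is unique and absolutely continuous with respect to the uncontrolled law $\PP^0$, and every $\PP^\alpha$-martingale is its initial value plus a stochastic integral against $W$; see~\cite[Section 5.3]{KS} and~\cite[Chapters III and IV]{JS}. The own cost of agent $i$ is $J^i(\alpha)=\EE^\alpha[\xi^i]$, where
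\[
\xi^i=\int_0^T\Big(\tfrac12(\alpha^i_t)^2+f^i(X_t)\Big)dt+g^i(X_T).
\]
The per capita loss is $\Loss(\alpha)=\av{J(\alpha)}-\inf_{\alpha'}\av{J(\alpha')}$, the infimum being over admissible profiles.

\begin{assumption}\label{ass}
Throughout the paper, one of the following holds.

\textbf{(NL)} We have $b^i=0$, $f^i(x)=f(x_i,\mu_x)$ and $g^i(x)=g(x_i,\mu_x)$, where $\mu_x=\frac1N\sum_j\delta_{x_j}$. The functions $f,g:\RR\times\mathcal P_1(\RR)\to\RR$ are $C^1$. Writing $D_mf(x,m,z)=\partial_z\frac{\delta f}{\delta m}(x,m,z)$, the derivatives $\partial_xf,\partial_xg,D_mf,D_mg$ are bounded and Lipschitz in all arguments, for the Wasserstein distance $\cW$. Moreover $D_mg\ge c_0>0$, and $\mu_0$ has a finite third moment.

\textbf{(LQ)} We have $b^i(x)=b_Xx_i+b_\mu\av x$, $f^i(x)=\frac{c_X}2x_i^2+\frac{c_\mu}2\av x^2$ and $g^i(x)=\frac{c_T}2x_i^2$, with $c_X,c_\mu,c_T>0$ and $c_\mu+b_\mu c_T\ne0$. The law $\mu_0$ has a finite second moment and a nonzero mean.
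\end{assumption}

In (NL) one may read $X^i$ as the cumulative extraction of agent $i$. The condition $D_mg\ge c_0$ then says that extraction harms everybody. The data in (LQ) are those of~\cite{DL} with interaction through the empirical mean, after scaling the nonzero coefficients $b_\alpha,c_\alpha,\sigma$ to one.

Constants $c,C>0$ may change from line to line. They depend on $T$, $\bar\kappa$, the data and the proportion $p$ below, but not on $N$ or $\kappa$. Constants $C_N$ may depend on $N$ and $\kappa$.

\subsection{Mixed individual}

An agent $i$ with \emph{altruism} $\kappa_i$ minimizes $J^i+\kappa_i\sum_{k\neq i}J^k$. She \emph{best responds} in an admissible profile $\alpha$ if no admissible profile $(\beta,\alpha^{-i})$ makes this quantity smaller.

\begin{definition}[Mixed individual equilibrium]
A Nash equilibrium with altruism $\kappa$ is an admissible profile in which every agent best responds with $\kappa_i=\kappa$. The set of such profiles is denoted by $\mathrm{NE}(N,\kappa)$.
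\end{definition}

The finite model of~\cite{DL} encodes altruism differently, through the law of the agent's own state. The parameters can be compared as follows. In (LQ) with $b_\mu=0$, the $x_i$-derivative of $f^i+\kappa\sum_{k\ne i}f^k$ is $c_Xx_i+(\kappa+O(1/N))c_\mu\av x$. This is the forcing term of the mixed individual adjoint equation of~\cite{DL}, with $\kappa$ in place of their $1-\lambda$.

\subsection{Mixed population}

For the lower bound we only constrain part of the population.

\begin{definition}[Mixed population profile]
Let $p\in(0,1]$. An admissible profile is \emph{$(p,\kappa)$-stable} if there is a set $I$ of at least $pN$ agents such that each $i\in I$ best responds with some altruism $\kappa_i\in[0,\kappa]$.
\end{definition}

Every element of $\mathrm{NE}(N,\kappa)$ is $(1,\kappa)$-stable. An equilibrium between $pN$ selfish agents and a team, in the sense of~\cite{DL} but with our strategies, is $(p,0)$-stable.

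\section{Cooperative and mean field versions}\label{sec:mf}

For a feedback $\phi(t,x)\in\RR^N$, let $L^\phi=\frac12\Delta+(b+\phi)\cdot\nabla$, and let $u^i(t,x)$ be the remaining cost of agent $i$ when everybody follows $\phi$. Define the \emph{externality matrix}
\[
G^{ij}=\partial_ju^i+\phi^i\,\one_{i=j}.
\]
It is the marginal cost to agent $i$ of a change in the action of agent $j$. For the feedbacks used below, standard parabolic regularity shows that $u^i$ is continuous on $[0,T]\times\RR^N$ and piecewise $C^{1,2}$ for $t<T$. If $\alpha=\phi+a$, It\^o's formula gives
\begin{equation}\label{eq:ito}
du^i(t,X_t)=\Big[-\tfrac12(\alpha^i)^2-f^i+\tfrac12a_i^2+(Ga)_i\Big]dt+\sum_j\partial_ju^i\,dW^j .
\end{equation}
Put $f_\Sigma=\sum_if^i$ and $g_\Sigma=\sum_ig^i$. The planner's total value $v$ solves
\[
\partial_tv+\tfrac12\Delta v+b\cdot\nabla v-\tfrac12|\nabla v|^2+f_\Sigma=0,\qquad v(T,\cdot)=g_\Sigma .
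\]
Her optimal feedback is $\phi^*=-\nabla v$, and completing the square gives
\begin{equation}\label{eq:loss}
\Loss(\alpha)=\tfrac12\,\EE\int_0^T\|\alpha_t-\phi^*(t,X_t)\|^2dt .
\end{equation}
If $\phi=\phi^*$ on $[t_0,T]$, then $\sum_iu^i=v$ there, and therefore
\begin{equation}\label{eq:col}
\sum_iG^{ij}=0\qquad\text{for every $j$ and every }t\in[t_0,T).
\end{equation}
In each setting we now fix a time $t_0$, a reference feedback $\phi$ equal to $\phi^*$ on $[t_0,T]$, and a bounded function $\eta$ with $\int_{t_0}^T\eta^2>0$.

\subsection{Nonlinear model}

\begin{lemma}[Reference feedback]\label{lem:NL}
Under (NL) there is $t_0\in[0,T)$ such that, for all large $N$, some bounded feedback $\phi$ equal to $\phi^*$ on $[t_0,T]$ satisfies:
\begin{itemize}
\item[i.] $|G^{ij}|\le C(\one_{i=j}+1/N)$ on $[0,T)\times\RR^N$;
\item[ii.] $G^{ij}\ge c/N$ for $i\neq j$ and $G^{ii}\le-c$, on $[t_0,T)\times\RR^N$;
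\item[iii.] $\Loss(\phi)\le CN^{-1/3}$.
\end{itemize}
\end{lemma}

In this setting we put $\eta=\one_{[t_0,T]}$.

\begin{proof}
\emph{Step 1: the last time window.} By the Cole--Hopf formula,
\[
v(t,x)=-\log\EE\exp\Big(-\int_t^Tf_\Sigma(x+W_{s-t})ds-g_\Sigma(x+W_{T-t})\Big).
\]
Differentiating, and writing $X$ for the optimal state started from $(t,x)$, we get
\begin{equation}\label{eq:rep}
\phi^{*i}(t,x)=-\EE\Big[\int_t^T\partial_if_\Sigma(X_s)ds+\partial_ig_\Sigma(X_T)\Big].
\end{equation}
Here $\partial_if_\Sigma(x)=\partial_xf(x_i,\mu_x)+\int D_mf(z,\mu_x,x_i)\mu_x(dz)$, and similarly for $g$. Hence $|\phi^{*i}|\le C$.

Let $M_{ij}=\one_{i=j}+1/N$, so that $M^2\le3M$ entrywise. Call a family of Lipschitz functions $(\varphi^i)$ \emph{$\lambda$-regular} if $|\partial_j\varphi^i|\le\lambda M_{ij}$. The families $(f^i)$, $(g^i)$, $(\partial_if_\Sigma)$ and $(\partial_ig_\Sigma)$ are $C$-regular. Suppose that a feedback is $\lambda(s)$-regular at each time $s$. Let $X,X'$ be its states started at time $t$ from $x$ and from $x+\varepsilon\mathbf e_j$, with $\varepsilon>0$ and the same noise. Gronwall's lemma gives
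\begin{equation}\label{eq:flow}
|X'^k_s-X^k_s-\varepsilon\one_{k=j}|\le\varepsilon\big(e^{3\int_t^T\lambda}-1\big)M_{kj}.
\end{equation}
Let $\lambda(s)$ be the least regularity constant of $\phi^*(s,\cdot)$. It is bounded for fixed $N$, by the Cole--Hopf formula. From~\eqref{eq:rep} and~\eqref{eq:flow} we obtain $\lambda(t)\le C_1\exp(3\int_t^T\lambda)$, with $C_1$ independent of $N$. Integrating this inequality shows that $\lambda(t)\le2C_1$ for $T-t\le1/(6C_1)$.

For $j\ne i$ we have $\partial_jg^i\ge c_0/N$. So~\eqref{eq:flow} gives $\partial_ju^i\ge(c_0-C(T-t))/N$ on this interval, for the feedback $\phi^*$. Choosing $t_0$ close to $T$ and using~\eqref{eq:col} proves~ii.

\emph{Step 2: the mean field planner.} Let $\mathbb W_m$ be the Wiener measure with initial law $m$, and let $\cH$ denote relative entropy. For a law $\nu$ on $C([0,T];\RR)$ set
\[
\mathfrak F(\nu)=\int_0^T\!\!\int f(x,\nu_t)\nu_t(dx)dt+\int g(x,\nu_T)\nu_T(dx),\qquad
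J^\infty(m)=\inf_{\nu_0=m}\big\{\cH(\nu|\mathbb W_m)+\mathfrak F(\nu)\big\}.
\]
The function $J^\infty$ is $\cW$-Lipschitz. Indeed, one can couple two initial laws and translate the paths accordingly. This does not increase the entropy, by convexity, and $\mathfrak F$ is Lipschitz in the time marginals.

Among laws with $\nu_0=\mu_0$, entropy sublevel sets are weakly compact and have bounded second moments. The functional $\mathfrak F$ is continuous on them, and $\mathfrak F\ge-C(1+\sqrt{\cH})$. Hence $J^\infty(\mu_0)$ has a minimizer $\nu^*$. Differentiating along $(1-s)\nu^*+s\nu$ and using the convexity of $\cH$, we see that $\nu^*$ also minimizes
\[
\cH(\nu|\mathbb W_{\mu_0})+\EE_\nu\Big[\int_0^T\hat f(t,X_t)dt+\hat g(X_T)\Big].
\]
Here $\hat f(t,\cdot)$ and $\hat g$ are the linear derivatives of $m\mapsto\int f(\cdot,m)dm$ at $\nu^*_t$ and of $m\mapsto\int g(\cdot,m)dm$ at $\nu^*_T$. Their $x$-derivatives are bounded and Lipschitz. This is a standard control problem. By the Cole--Hopf formula, its unique solution is a diffusion whose drift $\phi^\infty(t,x)$ is bounded and Lipschitz in $x$.

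Define $\phi^i(t,x)=\phi^\infty(t,x_i)$ for $t<t_0$ and $\phi=\phi^*$ afterwards. This feedback has uniformly bounded components and is $C$-regular, so~\eqref{eq:flow} proves~i.

For i.i.d.\ real samples with distribution function $F$, the expected $\cW$ error of the empirical measure is at most $N^{-1/2}\int\sqrt{F(1-F)}$. This integral is controlled by the third moment. Switching from $\phi^\infty$ to $\phi^*$ at time $t_0$ can only lower the social cost. Therefore
\begin{equation}\label{eq:up}
\av{J(\phi)}\le J^\infty(\mu_0)+CN^{-1/2}.
\end{equation}

\emph{Step 3: comparison of the two planners.} We use a conditioning argument of the kind found in entropy proofs of de Finetti's theorem~\cite{GK}; see~\cite{DDJ} for sharper rates in related settings. The law $P=\PP^{\phi^*}$ is exchangeable. Its entropy $\cH_N$ relative to $\mathbb W_{\mu_0}^{\otimes N}$ is the total effort cost, so $\cH_N\le CN$.

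Let $\nu^{k}$ be the conditional law of $X^{k+1}$ given the paths $X^1,\dots,X^k$. The numbers $\EE\cH(\nu^k|\mathbb W_{\mu_0})$, $0\le k<N$, are nondecreasing in $k$ and sum to $\cH_N$. For $1\le k\le N/2$ it follows that
\[
\EE\cH(\nu^k|\mathbb W_{\nu^k_0})\le\EE\cH(\nu^k|\mathbb W_{\mu_0})\le\frac{\cH_N}{N-k}\le\frac{\cH_N}N+\frac{Ck}N .
\]
Fix $t$ and $z$. Let $S$ and $S'$ be the averages of $\one_{X^j_t\le z}$ over $j\le k$ and over $j>k$. By exchangeability,
\[
\EE(S-S')^2\le\frac4k\,\mathrm{Var}(\one_{X^1_t\le z}).
\]
The variable $\nu^k_t((-\infty,z])$ is the conditional expectation of $S'$, so it is at least as close to $S'$ in $L^2$ as $S$ is. Also $\mu_{X_t}((-\infty,z])$ lies between $S$ and $S'$. Integrating in $z$ gives $\EE\,\cW(\nu^k_t,\mu_{X_t})\le Ck^{-1/2}$, and hence also $\EE\,\cW(\nu^k_0,\mu_0)\le Ck^{-1/2}$. Consequently
\[
J^\infty(\mu_0)\le\EE\big[\cH(\nu^k|\mathbb W_{\nu^k_0})+\mathfrak F(\nu^k)\big]+Ck^{-1/2}\le\av{J(\phi^*)}+C\Big(\frac kN+k^{-1/2}\Big).
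\]
Taking $k=\lfloor N^{2/3}\rfloor$ and using~\eqref{eq:up} proves~iii.
\end{proof}

\subsection{Linear quadratic model}

Under (LQ) we take $t_0=0$ and $\phi=\phi^*$. Let $A,\Pi,\eta,\bar x$ solve
\begin{align*}
&\dot A+2b_XA-A^2+c_X=0, && A_T=c_T,\\
&\dot\Pi+2(b_X+b_\mu)\Pi-\Pi^2+c_X+c_\mu=0, && \Pi_T=c_T,\\
&\dot\eta+(2b_X+b_\mu-A-\Pi)\eta+b_\mu\Pi+c_\mu=0, && \eta_T=0,\\
&\dot{\bar x}=(b_X+b_\mu-\Pi)\bar x, && \bar x_0=\textstyle\int x\,\mu_0(dx).
\end{align*}
The two Riccati equations have solutions on $[0,T]$ because the cost coefficients are positive. By (LQ), $\bar x$ never vanishes and $\dot\eta_T\ne0$.

\begin{lemma}[Explicit externalities]\label{lem:LQ}
Under (LQ), $\phi^{*i}=-A(x_i-\av x)-\Pi\av x$ and
\begin{equation}\label{eq:GLQ}
G^{ij}=-\eta\av x\Big(\one_{i=j}-\frac1N\Big)+\frac{\Pi-\eta-A}{N}\,(x_i-\av x).
\end{equation}
\end{lemma}

\begin{proof}
Write $\tilde x_i=x_i-\av x$. Substitution in the planner's equation shows that, up to a function of time, $v=\frac N2(A\|\tilde x\|^2+\Pi\av x^2)$. This gives $\phi^*$. Under $\phi^*$, the drifts of $\tilde x_i$ and $\av x$ are $(b_X-A)\tilde x_i$ and $(b_X+b_\mu-\Pi)\av x$. Matching coefficients in $(\partial_t+L^{\phi^*})u^i+\frac12(\phi^{*i})^2+f^i=0$ gives, up to a function of time,
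\[
u^i=\tfrac12A\tilde x_i^2+(\Pi-\eta)\tilde x_i\av x+\tfrac12\Pi\av x^2 .
\]
Differentiating in $x_j$ yields~\eqref{eq:GLQ}.
\end{proof}

\section{Main results}\label{sec:main}

\begin{theorem}[Cube-root law]\label{th:main}
Under Assumption~\ref{ass}, there are $c,C>0$ such that, whenever $0<\kappa\le\bar\kappa$ and $N\kappa^2\ge C$, the set $\mathrm{NE}(N,\kappa)$ is nonempty and
\[
c\,(N\kappa^2)^{-1/3}\le\inf_{\alpha\in\mathrm{NE}(N,\kappa)}\Loss(\alpha)\le C\,(N\kappa^2)^{-1/3}.
\]
\end{theorem}

The upper bound is Theorem~\ref{th:upper}. The lower bound is the case $p=1$ of Theorem~\ref{th:lower}. By~\eqref{eq:loss}, the same order holds for the smallest mean square distance between equilibrium actions and the planner's feedback.

\subsection{Mixed individual}

Let $0<\kappa\le\bar\kappa$ and
\[
\gamma=\frac{1+\kappa(N-1)}{\sqrt N},\qquad\text{so that}\qquad\kappa\sqrt N\le\gamma\le\sqrt N .
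\]
For a matrix $K$ we write $K^{[j]}=K^{jj}+\kappa\sum_{i\ne j}K^{ij}$. This is column $j$ as valued by agent $j$.

The next result reduces the construction of an equilibrium to a budget inequality. In it, $R$ is the size of the accounts, $y\in[-1,1]^N$ lists their normalized balances, $\pi$ is the change of actions used to repay them, and $\ell$ is the additional cost that everybody accepts.

\begin{proposition}[Enforcement]\label{prop:enf}
There is $C_0$, depending only on $\bar\kappa$, such that the following holds when $N\kappa^2\ge C_0$. Let $R:[0,T]\to(0,\infty)$ be Lipschitz and nonincreasing. Let $\ell(t,x)$ be a polynomial of degree at most two in $x$, with Lipschitz coefficients, such that $\ell(T,\cdot)\ge5R(T)$. Let $\pi(t,x,y)\in\RR^N$ be measurable, and linear in $y$. Put
\[
K^{ij}=G^{ij}+\partial_j\ell,\qquad\Gamma=-(\partial_t+L^\phi)\ell,\qquad\Phi_i(a)=\tfrac12a_i^2+(Ka)_i .
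\]
Suppose that there are measurable functions $h_i,h_i',H$ of $(t,x)$, with $H\le C_N(1+|x|)$, such that for almost every $t$, all $i,j,x$ and all $y\in[-1,1]^N$,
\begin{gather}
|K^{ij}-h_i'-h_i\one_{i=j}|\le H/N,\qquad|h_i|+|\pi_i|+|K^{[i]}|\le H,\label{eq:size}\\
\big|\Phi_i(\pi)+\dot R\,(y_i-\av y)\big|+C_0H^2\Big(\frac1{\gamma R}+\frac1{\sqrt N}\Big)\le\frac\Gamma2.\label{eq:budget}
\end{gather}
Then there is $\alpha\in\mathrm{NE}(N,\kappa)$ with $J^i(\alpha)=J^i(\phi)+\EE\,\ell(0,X_0)$ for every $i$.
\end{proposition}

\begin{proof}
In this proof $C$ depends only on $\bar\kappa$. By enlarging $C_0$ we may assume that $N$ is large, $\gamma\ge1$ and $\kappa N\ge27$. We construct a profile $\alpha$ and promised costs $Y^i$, all functions of the path of $X$, such that
\begin{equation}\label{eq:promise}
dY^i=-\big(\tfrac12(\alpha^i)^2+f^i\big)dt+\sum_jZ^{ij}dW^j,\qquad Y^i_T=g^i(X_T),\qquad Z^{[j]}=-\alpha^j .
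\end{equation}
Here $dW^j$ always stands for $dX^j-(b^j+\alpha^j)dt$ with the \emph{prescribed} $\alpha^j$, even if agent $j$ deviates. The processes are constructed under $\PP^0$ on $[0,T)$, and we fix progressively measurable versions. They solve the same equations under every locally absolutely continuous law. The terminal condition is checked in Step~4.

\emph{Step 1: actions and accounts.} For $y\in[-1,1]^N$ define vectors $n^j\in\RR^N$ and numbers $d_j,\theta_j$ by
\[
n^j_k=(1-\kappa)\Big(\one_{k=j}-\frac1N\Big)(1-y_k^2)+\frac{y_k}{\sqrt N},\qquad
d_j=|n^j|^2+\frac{1-y_j^2}{\sqrt N},\qquad
\theta_j=\frac{1-y_j^2}{\sqrt N\,d_j}.
\]
The key estimate is
\begin{equation}\label{eq:key}
\av{1/d}\le C\qquad\text{on the whole cube }[-1,1]^N .
\end{equation}
To prove it, let $F=\{k:|y_k|\ge\frac12\}$. If $j\notin F$, then $n^j_j\ge(1-\bar\kappa)/2$ for large $N$. Now let $j\in F$. For $k\in F\setminus\{j\}$ we have
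\[
|n^j_k|\ge\frac1{2\sqrt N}-\frac1N\ge\frac1{4\sqrt N}.
\]
For $k=j$, either $1-y_j^2\le\frac1{4\sqrt N}$ and the same lower bound holds, or the second term of $d_j$ is at least $\frac1{4N}$. In both cases $d_j\ge|F|/(16N)$. Thus $\sum_{j\in F}1/d_j\le16N$, which proves~\eqref{eq:key}.

In particular $0\le\theta_j\le1$ and $\av\theta\le C/\sqrt N\le\frac12$. Define
\[
e=\frac{\frac1N\sum_j\theta_j(\pi_j+K^{[j]})}{1-\av\theta},\qquad
w_j=\pi_j+K^{[j]}+e,\qquad
a_j=\pi_j+e-\theta_jw_j,
\]
\[
\sigma^{kj}=-\frac{w_jn^j_k}{R\,d_j},\qquad
o_j=\tfrac12\theta_j^2w_j^2-\theta_jw_j(\pi_j+e+h_j).
\]
Then $e=\av{\theta w}$, so $\av{a-\pi}=0$. By~\eqref{eq:size} and~\eqref{eq:key},
\begin{equation}\label{eq:small}
|w_j|\le CH,\qquad|e|+\av{|a-\pi|}\le\frac{CH}{\sqrt N},\qquad\Big\langle\frac{|o|}{1-y^2}\Big\rangle\le\frac{CH^2}{\sqrt N}.
\end{equation}
Up to a time $T_0$ chosen in Step~3, the agents play $\alpha=\phi+a$, and the balances follow
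\[
dy_k=(1-y_k^2)\sum_j\sigma^{kj}dW^j-\frac{o_k}R\,dt,\qquad y_k(0)=0 .
\]
This equation is driven by $X$. Its coefficients are Lipschitz in $y$ on the closed cube, locally uniformly in $x$, and the right-hand side contains the factor $1-y_k^2$. Hence it has a unique strong solution. Both $1-y_k$ and $1+y_k$ are stochastic exponentials, so $y$ stays in the open cube.

\emph{Step 2: promised costs.} Let $\Psi(y)=-\frac12\av{\log(1-y^2)}\ge0$. It\^o's formula gives
\[
d\Psi=\frac1N\sum_{k,j}y_k\sigma^{kj}dW^j+\psi\,dt,\qquad
\psi=\frac1N\sum_k\Big[\frac{1+y_k^2}2\sum_j(\sigma^{kj})^2-\frac{y_ko_k}{R(1-y_k^2)}\Big].
\]
Since $\sum_k(\sigma^{kj})^2\le w_j^2/(R^2d_j)$, the bounds~\eqref{eq:key} and~\eqref{eq:small} give
\begin{equation}\label{eq:psi}
\frac R\gamma|\psi|\le CH^2\Big(\frac1{\gamma R}+\frac1{\sqrt N}\Big).
\end{equation}
Next we compare $\Phi_i(a)$ with $\Phi_i(\pi)$. The term $h_i'$ in~\eqref{eq:size} does not contribute, because $\av{a-\pi}=0$. By the definition of $o_i$,
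\[
\big|\Phi_i(a)-\Phi_i(\pi)-o_i\big|\le\big|e(\pi_i+h_i)+\tfrac12e^2\big|+H\av{|a-\pi|}\le\frac{CH^2}{\sqrt N}.
\]
Together with~\eqref{eq:budget}, \eqref{eq:small} and~\eqref{eq:psi}, this shows that for large $C_0$ the quantity
\[
E_i=\Phi_i(a)+\dot R\,(y_i-\av y)-o_i+\av o+\frac R\gamma\psi
\]
satisfies $|E_i|\le\Gamma/2$. Define
\begin{equation}\label{eq:Y}
Y^i_t=(u^i+\ell)(t,X_t)+R\,(y_i-\av y)+\frac R\gamma\Psi+\int_0^t\Big(\Gamma-E_i-\frac{\dot R}\gamma\Psi\Big)ds .
\end{equation}
By~\eqref{eq:ito}, the drift of $u^i+\ell$ is $-\frac12(\alpha^i)^2-f^i+\Phi_i(a)-\Gamma$. So $Y^i$ has the drift required in~\eqref{eq:promise}, and
\[
Z^{ij}=\partial_j(u^i+\ell)+R\sum_k\Big[\Big(\one_{k=i}-\frac1N\Big)(1-y_k^2)+\frac{y_k}{\gamma N}\Big]\sigma^{kj}.
\]
The definitions of $\gamma$, $n^j$ and $a_j$ now give
\[
Z^{[j]}=K^{[j]}-\phi^j+R\sum_kn^j_k\sigma^{kj}=K^{[j]}-\phi^j-(1-\theta_j)w_j=-\alpha^j .
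\]
In this phase $|\alpha|+|Z|\le C_N(1+|X|)$.

\emph{Step 3: settling the remaining debts.} On a short interval $[T-\tau,T]$, where $\tau$ may depend on $N$ and $\kappa$, consider the Nash system
\[
(\partial_t+L^{\hat\alpha})V^i+\tfrac12(\hat\alpha^i)^2+f^i=0,\qquad V^i(T,\cdot)=g^i,\qquad
\hat\alpha^j=-\partial_j\Big(V^j+\kappa\sum_{i\ne j}V^i\Big).
\]
It has a solution that is continuous up to $T$ and classical before $T$, with $|\nabla V^i|\le C_N(1+|x|)$. Under (NL) this follows from Duhamel's formula, by a contraction in the supremum norm of the gradients. Under (LQ) it is local existence for a system of Riccati equations. Let $\hat G$ be the externality matrix of $\hat\alpha$.

Let $T_0$ be the first time $t\ge T-\tau$ at which
\[
\max_i|u^i-V^i|(t,X_t)+2R(t)\le\tfrac12\ell(t,X_t).
\]
This inequality is strict at $t=T$, so $T_0<T$ on every path that is continuous on $[0,T]$. Put $B_i=Y^i_{T_0}-V^i(T_0,X_{T_0})$. By~\eqref{eq:Y} and $|E_i|\le\Gamma/2$, every $B_i$ lies between $\frac12$ and $\frac32$ times the positive number
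\[
\Big(\ell+\frac R\gamma\Psi\Big)_{T_0}+\int_0^{T_0}\Big(\Gamma-\frac{\dot R}\gamma\Psi\Big)ds .
\]
Thus $0<B_*:=\min_iB_i$ and $\max_iB_i\le3B_*$.

The agents now pay these debts by wasting effort until a random time. The device is a stopped stochastic integral whose integrand blows up at $T$, as in the counterexample of~\cite{FdR} for quadratic systems of backward equations. For $t\ge T_0$ let
\[
\hat h=\max_i\sum_j|\hat G^{ij}|,\qquad\vartheta=(T-t)^{-1/2}+9\hat h/\sqrt{B_*}.
\]
Consider the box of positive vectors $z$ with $\frac12B_i\vartheta^2\le z_i^2\le\frac32B_i\vartheta^2$ for all $i$. On it, $2|(\hat Gz)_i|\le\frac12B_*\vartheta^2$. So the map $z\mapsto\big((B_i\vartheta^2-2(\hat Gz)_i)^{1/2}\big)_i$ preserves the box. Its Lipschitz constant for the maximum norm is at most $\sqrt2/9$. Its fixed point $z$ satisfies
\begin{equation}\label{eq:z}
\tfrac12z_i^2+(\hat Gz)_i=\tfrac12B_i\vartheta^2 .
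\end{equation}
With $\tilde B_j=B_j+\kappa\sum_{i\ne j}B_i$, set
\[
\alpha=\hat\alpha+z,\qquad dS=-\tfrac12\vartheta^2dt-\sum_j\frac{z_j}{\tilde B_j}dW^j,\qquad S_{T_0}=1,
\]
until the first zero $T_1$ of $S$ (with $T_1=T$ if there is none). After $T_1$, set $S=0$ and $\alpha=\hat\alpha$. For $t\ge T_0$ define $Y^i=V^i(t,X_t)+B_iS$. Then $Y^i$ is continuous at $T_0$. By~\eqref{eq:ito} for $\hat\alpha$ and by~\eqref{eq:z}, it satisfies the dynamics in~\eqref{eq:promise} with $Z^{[j]}=-\alpha^j$. On $[T_0,T_1)$ we have
\begin{equation}\label{eq:growth}
|\alpha|^2+|Z|^2\le C_N\big(1+|X|^2+\av B\vartheta^2\big).
\end{equation}

\emph{Step 4: admissibility and verification.} By construction,
\[
|\alpha_t|\le C_N\big(1+|X_t|+\one_{t\ge T_0}\av B^{1/2}(T-t)^{-1/2}\big).
\]
Apply Girsanov's theorem for drifts of linear growth~\cite[Section 3.5]{KS} up to $T_0$, and then conditionally on $\cF_{T_0}$. It gives a weak solution of~\eqref{eq:state} for $\alpha$ on $[0,T)$. We treat together this solution, for which we put $\beta=\alpha^i$, and any weak solution on $[0,T)$ for a profile $(\beta,\alpha^{-i})$ with $\EE\int_0^T\beta^2dt<\infty$.

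In both cases, linear growth before $T_0$ gives $\EE\sup_{t<T_0}|X_t|^2<\infty$ and shows that $X$ has a limit at $T_0$. Hence $T_0<T$, and $\EE\av B<\infty$ by the dynamics of $Y$. On $[T_0,T_1)$, the drift of the nonnegative process $\av BS$ is
\[
-\tfrac12\av B\vartheta^2+\frac{\av B}{\tilde B_i}\,z_i\big(z_i-(\beta-\hat\alpha^i)\big).
\]
The second term vanishes when $\beta=\alpha^i$. In general $\av B/\tilde B_i\le1/(\kappa N)\le\frac1{27}$ and $z_i^2\le\frac92\av B\vartheta^2$, so the drift is at most
\[
-\tfrac14\av B\vartheta^2+(\beta-\hat\alpha^i)^2 .
\]
Let $\mathcal E(t)=\EE\int_0^t\one_{[T_0,T_1)}\av B\vartheta^2ds$, with all processes stopped along a localizing sequence. The state equation and~\eqref{eq:growth} give $\EE|X_t|^2\le C'(1+\mathcal E(t))$. The drift bound then gives $\mathcal E(t)\le C'+C'\int_0^t\mathcal E$. Here $C'$ depends on $N,\kappa,\beta$, but not on the localization or on $t<T$. By Gronwall's lemma,
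\[
\EE\int_{T_0}^{T_1}\av B\vartheta^2dt<\infty .
\]
Since $\vartheta^2\ge1/(T-t)$, this forces $T_1<T$ almost surely. It also gives $\EE\int_0^T(|\alpha|^2+|Z|^2)dt<\infty$. So $X$ extends continuously to $T$, the profile is admissible, and $Y^k_T=g^k(X_T)$ for every $k$. In particular, the reactions of the others never make a square integrable deviation inadmissible.

Without a deviation, taking expectations in~\eqref{eq:promise} gives $J^k(\alpha)=\EE Y^k_0=J^k(\phi)+\EE\,\ell(0,X_0)$. With a deviation, $W^i$ has drift $\beta-\alpha^i$. Take expectations in~\eqref{eq:promise} with weight $1$ on agent $i$ and weight $\kappa$ on the others. The objective of agent $i$ changes by
\[
\EE\int_0^T\Big(\tfrac12\beta^2-\tfrac12(\alpha^i)^2+Z^{[i]}(\beta-\alpha^i)\Big)dt=\tfrac12\,\EE\int_0^T(\beta-\alpha^i)^2dt\ge0 .\qedhere
\]
\end{proof}

\begin{theorem}[Existence of nearly optimal equilibria]\label{th:upper}
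Under Assumption~\ref{ass}, if $0<\kappa\le\bar\kappa$ and $N\kappa^2\ge C$, there is $\alpha\in\mathrm{NE}(N,\kappa)$ with $\Loss(\alpha)\le C(N\kappa^2)^{-1/3}$.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:enf} with
\[
R(t)=\gamma^{-1/3}\Big(\gamma^{-1/2}+\int_t^T\eta_s^2ds\Big)^{2/3}.
\]
Direct computation gives
\begin{equation}\label{eq:R}
R(T)=\gamma^{-2/3},\qquad\gamma R\ge\gamma^{1/3},\qquad\dot R=-\frac{2\eta^2}{3\sqrt{\gamma R}},\qquad\int_0^T\frac{\eta^2}{\gamma R}dt\le C\gamma^{-2/3}.
\end{equation}
The resulting equilibrium has $\Loss(\alpha)=\Loss(\phi)+\EE\,\ell(0,X_0)$, and $\Loss(\phi)\le CN^{-1/3}$ in both settings. Since $N^{-1/3}\le\gamma^{-2/3}\le(N\kappa^2)^{-1/3}$, it suffices to find suitable $\pi$ and $\ell$ with $\EE\,\ell(0,X_0)\le C\gamma^{-2/3}$.

\emph{Case (NL).} For $t<t_0$ we have $\dot R=0$, and we take $\pi=0$. For $t\ge t_0$ we solve $G\pi=\zeta$, where $\zeta_i=-\dot R(y_i-\av y)$. By~\eqref{eq:col} and Lemma~\ref{lem:NL}, the matrix
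\[
G'=G-c\big(\tfrac1N\one\one^\top-\mathrm{Id}\big)
\]
has zero column sums and nonnegative off-diagonal entries. So $e^{sG'}$ does not increase the $\ell^1$ norm. On vectors with zero sum we have $G=G'-c\,\mathrm{Id}$. Therefore $\pi=-\int_0^\infty e^{sG}\zeta\,ds$ is a solution, it is linear in $y$, and $\av{|\pi|}\le\av{|\zeta|}/c$. The $i$-th equation, together with $|G^{ii}|\ge c$ and $|G^{ij}|\le C/N$ for $j\neq i$, then gives $|\pi_i|\le C|\dot R|$.

Take
\[
\ell(t)=5\gamma^{-2/3}+C_2\int_t^T\Big(\frac1{\gamma R}+\frac1{\sqrt N}\Big)ds .
\]
Then $K=G$, and~\eqref{eq:size} holds with $h_i=G^{ii}$, $h_i'=0$ and a constant $H$ independent of $N$ and $\kappa$. Moreover
\[
\Phi_i(\pi)+\dot R(y_i-\av y)=\tfrac12\pi_i^2\le\frac C{\gamma R},
\]
so~\eqref{eq:budget} holds for large $C_2$. Finally $\ell(0)\le C\gamma^{-2/3}$, by~\eqref{eq:R} and because $\gamma R\ge c\gamma^{2/3}$ on $[0,t_0]$.

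\emph{Case (LQ).} Let
\[
U(t,x)=(\av x-\bar x_t)^2+\frac{1+\|x\|^2}N,\qquad\Theta_t=\frac{\eta_t^2}{\gamma R(t)}+\frac1{\sqrt N}.
\]
By Lemma~\ref{lem:LQ}, $(\partial_t+L^\phi)U\le C_1U$ for a constant $C_1$. Also $|\partial_jU|\le C\sqrt U/N$. Take
\[
\ell=5\gamma^{-2/3}+e^{(C_1+1)(T-t)}U+C_2\int_t^T\Theta_sds,\qquad
\pi_i=-\frac{2\eta\,(y_i-\av y)}{3\bar x\sqrt{\gamma R}} .
\]
Then $\Gamma\ge U+C_2\Theta$. Since $|x_i|/N\le\sqrt U$, formula~\eqref{eq:GLQ} shows that~\eqref{eq:size} holds with
\[
h_i=-\eta\av x,\qquad h_i'=G^{ii}-h_i,\qquad H=C(|\eta|+\sqrt U).
\]
We have $\av\pi=0$, $\pi_i^2\le C\Theta$ and $\eta\bar x\pi_i=\dot R(y_i-\av y)$. Hence
\[
\big|\Phi_i(\pi)+\dot R(y_i-\av y)\big|=\Big|\tfrac12\pi_i^2-\eta(\av x-\bar x)\pi_i+\sum_j\partial_j\ell\,\pi_j\Big|\le C\Theta+\tfrac14U .
\]
By~\eqref{eq:R}, the other term on the left of~\eqref{eq:budget} is at most $C\Theta+C\gamma^{-1/3}U$. None of these constants depends on $C_2$. So~\eqref{eq:budget} holds when $\gamma$ and $C_2$ are large. Finally $\EE\,U(0,X_0)\le C/N$, and~\eqref{eq:R} gives $\EE\,\ell(0,X_0)\le C\gamma^{-2/3}$.
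\end{proof}

\subsection{Mixed population}

We now consider arbitrary admissible profiles. We first record the optimality condition of a single agent.

\begin{lemma}[Necessary condition for a best response]\label{lem:foc}
Let $\alpha$ be admissible, and write $\EE[\xi^k|\cF_t]=\EE[\xi^k|\cF_0]+\sum_j\int_0^tZ^{kj}dW^j$. If agent $i$ best responds with altruism $\kappa_i$, then
\[
\alpha^i+Z^{ii}+\kappa_i\sum_{k\ne i}Z^{ki}=0\qquad dt\otimes\PP^\alpha\text{-a.e.}
\]
\end{lemma}

\begin{proof}
Call the left-hand side $\delta$, and let $L$ be the stochastic exponential of $-\int\delta\,dW^i$. Let $\tau$ be the first time, capped at $T$, at which $L$ leaves $(\frac12,2)$ or $\int_0^t\delta^2$ reaches $1$. The deviation $\beta=\alpha^i-\delta\one_{[0,\tau]}$ is admissible, with law $\mathbb Q=L_\tau\PP^\alpha$.

Let $\tilde\xi=\xi^i+\kappa_i\sum_{k\ne i}\xi^k$, computed with $\alpha$. The martingale $\EE[\tilde\xi|\cF_t]$ is uniformly integrable, and its integrand against $W^i$ is $\delta-\alpha^i$. On $[0,\tau]$, $L$ is bounded and $\delta(\delta-\alpha^i)$ is integrable. So the product rule gives
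\[
\EE^{\mathbb Q}\tilde\xi-\EE\tilde\xi=-\EE^{\mathbb Q}\int_0^\tau\delta(\delta-\alpha^i)dt .
\]
The deviation also changes the effort cost by $\EE^{\mathbb Q}\int_0^\tau(\frac12\delta^2-\alpha^i\delta)dt$. The total change is $-\frac12\EE^{\mathbb Q}\int_0^\tau\delta^2dt$, and it cannot be negative. Thus $\delta=0$ on $[0,\tau]$, which implies $\tau=T$.
\end{proof}

\begin{theorem}[Unavoidable loss]\label{th:lower}
Let Assumption~\ref{ass} hold and let $p\in(0,1]$. There are $c>0$ and $N_0$ such that, for $N\ge N_0$ and $\kappa\in[0,\bar\kappa]$, every $(p,\kappa)$-stable profile satisfies
\[
\Loss(\alpha)\ge c\,(1+N\kappa^2)^{-1/3}.
\]
In particular, if at least $pN$ agents are selfish and best respond, the loss is at least $c$, whatever the others do.
\end{theorem}

\begin{proof}
Let $\rho=\rho_0(1+N\kappa^2)^{-1/3}$, where $\rho_0\in(0,1]$ is a small constant fixed at the end. The constants $c,C$ below do not depend on $\rho_0$. We have $\rho^{-3}\ge N\kappa^2$, and we take $N_0$ large enough that $N\rho\ge1$.

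\emph{Step 1: the sources of incentives.} For $t\ge t_0$ let $a=\alpha-\phi^*$ and
\[
q^i_t=\EE\Big[\int_t^T\tfrac12a_i^2\,ds\,\Big|\,\cF_t\Big],\qquad
r^i_t=\EE\Big[\int_t^T(Ga)_i\,ds\,\Big|\,\cF_t\Big],\qquad Q_t=\av{q_t}.
\]
By~\eqref{eq:loss}, $\Loss(\alpha)\ge\EE Q_{t_0}$. Write
\[
dq^i=-\tfrac12a_i^2dt+\zeta^i\cdot dW,\qquad dr^i=-(Ga)_idt+\chi^i\cdot dW,
\]
with $\zeta^i,\chi^i\in\RR^N$, and let $\bar\zeta=\frac1N\sum_i\zeta^i$. By~\eqref{eq:ito}, the integrands of Lemma~\ref{lem:foc} are $Z^{ij}=\partial_ju^i+\zeta^i_j+\chi^i_j$. By~\eqref{eq:col}, $\sum_ir^i=0$ and $\sum_k\partial_iu^k=-\phi^{*i}$. So for each $i$ in the set $I$ of best responding agents,
\begin{equation}\label{eq:ic}
a_i+(1-\kappa_i)\big(G^{ii}+\zeta^i_i+\chi^i_i\big)+\kappa_iN\bar\zeta_i=0 .
\end{equation}

\emph{Step 2: localization.} Let $\tau_1$ be the first time $t\ge t_0$ at which
\[
Q_t+\tfrac14\int_{t_0}^t\|a\|^2ds\ge\rho,
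\]
capped at $T$. We claim that there are an event $\Omega_0\in\cF_{t_0}$ of probability at least $\frac12$, and a stopping time $\tau_2\le T$ with $\PP(\tau_2<T|\cF_{t_0})\le Ce^{-cN}$, such that on $\Omega_0$ and for $t_0\le t<\tau:=\tau_1\wedge\tau_2$,
\begin{equation}\label{eq:loc}
\|Ga\|\le C\|a\|,\qquad\|r\|^2\le C\rho,\qquad(G^{ii})^2\ge c\,\eta^2-C/N\quad\text{for all }i.
\end{equation}

Under (NL), take the whole space for $\Omega_0$ and $\tau_2=T$. Lemma~\ref{lem:NL} gives the first and third bounds at all times after $t_0$. The Cauchy--Schwarz inequality then gives $\|r\|^2\le CQ$.

Under (LQ), fix a small $\delta>0$ and let
\[
\Omega_0=\Big\{\|X_0\|^2\le1+\int x^2\mu_0(dx),\ \ |\av{X_0}-\bar x_0|\le\delta\Big\}.
\]
Let $\tau_2$ be the first time, capped at $T$, at which $\|W_t\|^2\ge4T$ or $|\av{W_t}|\ge\delta$. The two probability bounds follow from the law of large numbers and from Doob's inequality for exponentials of $|W|^2$ and $\pm\av W$. On $\Omega_0$ and before $\tau$, Gronwall's lemma gives $\|X_t\|\le C$ and
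\[
|\av{X_t}-\bar x_t|\le C(\delta+\sqrt{\rho_0})\le\tfrac12\min_s|\bar x_s|
\]
for small $\delta$ and $\rho_0$. Formula~\eqref{eq:GLQ} now gives the third bound in~\eqref{eq:loc}. It also gives $\|Ga\|\le C\|X\|\|a\|$ at all times, hence the first bound. The second follows from
\[
\|r_t\|^2\le CQ_t\,\EE\Big[\int_t^T\|X_s\|^2ds\,\Big|\,\cF_t\Big]\le CQ_t\big(1+\|X_t\|^2+Q_t\big).
\]

\emph{Step 3: an exponential submartingale.} We work on $\Omega_0\cap\{Q_{t_0}<\rho\}$ and before $\tau$. Put
\[
\omega_i=e^{-q^i/\sqrt\rho}\in(0,1],\qquad D=\|r\|^2+\rho\av\omega,\qquad
\Sigma=\frac1N\sum_i\big(|\chi^i|^2+\omega_i|\zeta^i|^2\big).
\]
Then $0\le D\le C\rho$. Since $e^{-x}\ge1-x$ and $Q\le\rho$, we have $\frac1N\sum_{i\in I}\omega_i\ge p-\sqrt\rho\ge p/2$ for small $\rho_0$. Solve~\eqref{eq:ic} for $G^{ii}$, square, multiply by $\omega_i/N$ and sum over $I$. With~\eqref{eq:loc}, this gives
\begin{equation}\label{eq:need}
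\|a\|^2+\Sigma+N\kappa^2|\bar\zeta|^2\ge c\,\eta^2-C/N .
\end{equation}
By It\^o's formula and~\eqref{eq:loc}, the drift of $D$ is at least $\frac12\Sigma-C\sqrt\rho\,\|a\|$. Its volatility is the vector
\[
\frac1N\sum_i\big(2r^i\chi^i-\sqrt\rho\,\omega_i\zeta^i\big),
\]
whose squared norm is at most $C_1\rho\Sigma$ by the Cauchy--Schwarz inequality. Let $\varepsilon=1/(2C_1)$ and
\[
\Xi_t=-\frac1{\rho^2}\Big(Q_t+\frac14\int_{t_0}^t\|a\|^2ds\Big)+\frac\varepsilon\rho D_t .
\]
The drift of $e^\Xi$ is $e^\Xi\Lambda$, where $\Lambda$ is the drift of $\Xi$ plus half its squared volatility. Using $|x+x'|^2\ge\frac12|x|^2-|x'|^2$, and then Young's inequality, we obtain
\begin{align*}
\Lambda&\ge\frac{\|a\|^2}{4\rho^2}+\frac\varepsilon\rho\Big(\frac\Sigma2-C\sqrt\rho\,\|a\|\Big)+\frac{|\bar\zeta|^2}{4\rho^4}-\frac{\varepsilon^2C_1}{2\rho}\Sigma\\
&\ge\frac{\|a\|^2}{8\rho^2}+\frac{\varepsilon\Sigma}{4\rho}+\frac{|\bar\zeta|^2}{4\rho^4}-C\rho .
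\end{align*}
Now use $\rho^{-3}\ge N\kappa^2$, then~\eqref{eq:need} and $N\rho\ge1$. This gives $\Lambda\ge c_1\eta^2/\rho-C_2$. Therefore
\[
\exp\Big(\Xi_t-\int_{t_0}^t\big(c_1\eta_s^2/\rho-C_2\big)ds\Big),
\]
stopped at $\tau$, is a submartingale bounded by a constant $C$.

\emph{Step 4: conclusion.} At time $t_0$ this submartingale is at least $e^{-Q_{t_0}/\rho^2}$. If $\tau=\tau_1<T$, its final value is at most $Ce^{-1/\rho}$. If $\tau=T$, its final value is at most $Ce^{-c/\rho}$, because $\int_{t_0}^T\eta^2>0$. The remaining case has conditional probability at most $Ce^{-cN}\le Ce^{-c/\rho}$. Hence
\[
e^{-Q_{t_0}/\rho^2}\le C_3e^{-c_3/\rho},\qquad\text{that is,}\qquad Q_{t_0}\ge c_3\rho-\rho^2\log C_3 .
\]
For small $\rho_0$ we conclude that $Q_{t_0}\ge\min(1,c_3/2)\rho$ on all of $\Omega_0$. Taking expectations finishes the proof.
\end{proof}

\section{Conclusion \& Future Work}

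In the two classes of models of Assumption~\ref{ass}, the smallest equilibrium loss among $N$ partially altruistic agents who observe each other has order $(N\kappa^2)^{-1/3}$ once $N\kappa^2$ is large. It follows that the distribution of altruism matters more than its total amount. A common weight $\kappa$ can tend to zero and still sustain an asymptotically optimal outcome, provided that $N\kappa^2\to\infty$. A fully cooperative majority cannot do so if a fixed proportion of the agents is selfish.

Several questions remain. The settlement phase of our equilibria uses unbounded controls, and we make no claim for bounded action sets or for Markov equilibria. We have not treated multidimensional states, or nonlinear interactions in the drift. Finally, it would be interesting to know whether $(N\kappa^2)^{1/3}$ times the smallest loss converges, and to identify the limit.

\begin{thebibliography}{99}

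\bibitem{CD} R.~Carmona and F.~Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I--II}. Springer, 2018.

\bibitem{CR1} P.~Cardaliaguet and C.~Rainer, ``On the (in)efficiency of MFG equilibria,'' \emph{SIAM J. Control Optim.}, vol.~57, 2019.

\bibitem{DL} G.~Dayan{\i}kl{\i} and M.~Lauri\`ere, ``How can the tragedy of the commons be prevented?: Introducing linear quadratic mixed mean field games,'' arXiv:2409.08235, 2024.

\bibitem{Ostrom} E.~Ostrom, \emph{Governing the Commons}. Cambridge University Press, 1990.

\bibitem{CDDL} R.~Carmona, G.~Dayan{\i}kl{\i}, F.~Delarue, and M.~Lauri\`ere, ``From Nash equilibrium to social optimum and vice versa: a mean field perspective,'' arXiv:2312.10526, 2023.

\bibitem{DL2} G.~Dayan{\i}kl{\i} and M.~Lauri\`ere, ``Cooperation, competition, and common pool resources in mean field games,'' arXiv:2504.09043, 2025.

\bibitem{CDS} H.~Cao, G.~Dayan{\i}kl{\i}, and X.~Shi, ``Inverse learning of the altruism and cost level in mixed-individual mean field games,'' arXiv:2609.13469, 2026.

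\bibitem{BDT} J.~Barreiro-Gomez, T.~E. Duncan, and H.~Tembine, ``Co-opetitive linear-quadratic mean-field-type games,'' \emph{IEEE Trans. Cybernetics}, vol.~50, 2020.

\bibitem{Lacker} D.~Lacker, ``On the convergence of closed-loop Nash equilibria to the mean field game limit,'' \emph{Ann. Appl. Probab.}, vol.~30, 2020.

\bibitem{FLP} D.~Fudenberg, D.~Levine, and W.~Pesendorfer, ``When are nonanonymous players negligible?,'' \emph{J. Econom. Theory}, vol.~79, 1998.

\bibitem{AS} N.~Al-Najjar and R.~Smorodinsky, ``Pivotal players and the characterization of influence,'' \emph{J. Econom. Theory}, vol.~92, 2000.

\bibitem{CR2} P.~Cardaliaguet and C.~Rainer, ``An example of multiple mean field limits in ergodic differential games,'' \emph{NoDEA}, vol.~27, 2020.

\bibitem{SW} T.~Sugaya and A.~Wolitzky, ``Repeated games with many players,'' working paper, 2026.

\bibitem{HT} J.~H\"orner and S.~Takahashi, ``How fast do equilibrium payoff sets converge in repeated games?,'' \emph{J. Econom. Theory}, vol.~165, 2016.

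\bibitem{APS} D.~Abreu, D.~Pearce, and E.~Stacchetti, ``Toward a theory of discounted repeated games with imperfect monitoring,'' \emph{Econometrica}, vol.~58, 1990.

\bibitem{Sannikov} Y.~Sannikov, ``Games with imperfectly observable actions in continuous time,'' \emph{Econometrica}, vol.~75, 2007.

\bibitem{FLM} D.~Fudenberg, D.~Levine, and E.~Maskin, ``The folk theorem with imperfect public information,'' \emph{Econometrica}, vol.~62, 1994.

\bibitem{SS} Y.~Sannikov and A.~Skrzypacz, ``Impossibility of collusion under imperfect monitoring with flexible production,'' \emph{Amer. Econom. Rev.}, vol.~97, 2007.

\bibitem{KS} I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.

\bibitem{GK} L.~Gavalakis and I.~Kontoyiannis, ``An information-theoretic proof of a finite de Finetti theorem,'' \emph{Electron. Commun. Probab.}, vol.~26, 2021.

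\bibitem{DDJ} S.~Daudin, F.~Delarue, and J.~Jackson, ``On the optimal rate for the convergence problem in mean field control,'' \emph{J. Funct. Anal.}, vol.~287, 2024.

\bibitem{FdR} C.~Frei and G.~dos Reis, ``A financial market with interacting investors: does an equilibrium exist?,'' \emph{Math. Financ. Econ.}, vol.~4, 2011.

\end{thebibliography}

\end{document}
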